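# Tuning Distributed-Delay Feedback with Exponential Kernels: Near-Optimality at Limited Bandwidth and Spurious Minima Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning of a distributed-delay state feedback for a stabilizable linear retarded system with a positive definite quadratic cost. The kernel has length $h$ and combines $N$ exponentials with matrix coefficients. Fix any cost level above the optimum. If $N$ is large and the exponents are bounded by a small multiple of $N/h$, then the cost, as a function of the coefficients, has exactly one stationary point below that level. Gradient descent in orthonormal coordinates, started below that level, converges to it at a linear rate independent of $N$. Its cost exceeds the infinite-dimensional linear-quadratic optimum by $O(N^{-3})$. The excess is at most $(C/N)^{2N}$ if the exponents are bounded and the plant has one constant delay and an exponential kernel. When the exponents are tuned too, these bounds hold for every local minimizer within the same limits. The limit on the exponents is sharp up to a constant factor: a scalar plant with six delays has, at every even order, a local minimizer with exponents $O(N)$ whose cost stays a fixed distance above the optimum.

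## I. Introduction

We consider the retarded system and feedback

$$\dot x(t)=\int_{[0,h]}A(d\tau)\,x(t-\tau)+Bu(t),\tag{1}$$

$$u(t)=-K_0x(t)-K_1x(t-h)-\int_0^hk(\tau)x(t-\tau)\,d\tau .\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $A$ is a finite real matrix measure. We assume that some feedback (2) with $k\in L^2$ is exponentially stabilizing. For $Q=Q^\top>0$, the cost of a stabilizing feedback is

$$J=\sum_{i=1}^n\int_0^\infty\big(x_i^\top Qx_i+|u_i|^2\big)\,dt,\tag{3}$$

where $(x_i,u_i)$ starts from the $i$th unit vector with zero history. Any other positive definite control weight can be absorbed in $B$. The infimum over all controls is denoted by $J_*$.

The kernels to be tuned are

$$k(\tau)=\sum_{j=1}^NG_j\eta_j(\tau),\qquad q\Big(\frac d{d\tau}\Big)\eta_j=0,\qquad \eta_j^{(i-1)}(0)=\delta_{ij},\tag{4}$$

where $q$ is a real monic polynomial of degree $N$. We call $K_0,K_1,G_1,\dots,G_N$ the *coefficients* and $N$ the *order*. The zeros of $q$ are the *exponents*, and their largest modulus $\rho(q)$ is the *bandwidth*.

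These kernels are attractive because their cost can be computed exactly. Suppose that

$$A(d\tau)=A_0\delta_0+A_1\delta_h+C_de^{-A_d\tau}B_d\,d\tau .\tag{5}$$

Then the closed loop and its transpose are again of the form (5), so Gumussoy and Abu-Khalaf [1] provide the Lyapunov matrix that determines $J$. Their stated motivation was parameter optimization. However, $J$ is not convex, and evaluating it exactly does not tell us what a local search will find. We prove three results on this question. Fix a cost level $L>J_*$.

1. If $N$ is large and $\rho(q)\le cN/h$, then $J$ has exactly one stationary point in the coefficients with $J\le L$. Below that level it satisfies a gradient dominance inequality uniformly in $q$. The excess cost of the stationary point is $O(N^{-3})$, and it decays faster than geometrically for plants (5) with bounded exponents. The constants may depend on the plant, $Q$ and $L$ (Theorem 1).
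2. Suppose that a point with $J\le L$ is also stationary with respect to $q$. Then it suffices that a large number $M$ of its exponents lie in $|\lambda|\le M/h$. The others are arbitrary, and the same rates hold in $M$ (Theorem 2).
3. For one fixed plant with several delays, local minimizers with bandwidth $O(N)$ and excess cost bounded away from zero exist at every even order (Theorem 3).

Section II reviews earlier work and fixes notation. Section III proves the three theorems. Section IV draws the consequences for tuning, and Section V concludes.

## II. Background

### A. Origins of the Problem

Optimal feedback for a delay system contains a distributed delay [2], [3]. Parametric optimization of quadratic costs is the subject of [4], and kernels of the form (4) were used in [5] to construct Lyapunov matrices. Local optimization of the $H_2$ norm of delay systems is developed in [6], [7].

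Convergence to the linear-quadratic optimum is known for discretized Riccati equations [8], [9] and for policy iteration over unrestricted kernels [10]. These results do not describe the stationary points of the true cost on a finite family of kernels. We know of no earlier result that does so without a starting point near the optimum.

Without delays, the cost is gradient dominated as a function of an unrestricted state feedback [11], and full-order LQG control has no spurious local minima [12]. Restricting the gain to a subspace can create spurious minima and disconnect the stabilizing set [13]. The closest general result is [14], which bounds the excess cost of a stationary point by the error in representing a policy improvement step.

Here a bound on $J$ does not confine the gains to a compact set, so it is not clear that this error is small. Gains can retain rapidly oscillating components on which the cost is strongly nonlinear. We exclude these by testing stationarity in the direction that damps the kernel. Using the generator of a symmetry as a test direction is Pohozaev's idea [15], and damping is used as a homotopy for decentralized control in [16]. The final local uniqueness step is standard for Galerkin approximations [17].

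### B. Notation

A hat denotes the Laplace transform, a check its inverse, and $F^\sim(s)=F(-s)^\top$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with the Frobenius norm, either in time or on the imaginary axis with measure $d\omega/2\pi$. The Hardy spaces $H^2$ and $H^\infty$ are those of the right half-plane. Constants $C$ may change from line to line.

Put $\Delta(s)=sI-\hat A(s)$ and $S=BB^\top$. We use the following classical facts [3], [18], [19, Ch. 6]. The operator Riccati equation on $\mathbb R^n\times L^2$ has a self-adjoint solution that gives the optimal cost. Let $(X_0,X_1)$ be its first block row, where $X_0=X_0^\top$ and $X_1\in L^2(0,h)$, and put $X=X_0+\hat X_1$. The feedback with transfer function $\hat K_*=B^\top X$ is optimal and exponentially stabilizing, and $J_*=\operatorname{tr}X_0$. Evaluating the Riccati equation on the segments $e^{s\theta}v$ and $e^{-s\theta}v'$ gives

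$$\Delta^\sim X+X^\sim\Delta+X^\sim SX=Q.\tag{6}$$

Let $\mathcal H$ be the Hilbert space of real $n_u\times n$ functions $f\in L^2(0,\infty)$ for which $e^tf(t)$ is constant on $t>h$. On this space,
$$\|tf\|+\|(1+t)f\|_{L^1}\le C\|f\|.$$
We identify the gain $\hat K=K_0+K_1e^{-sh}+\hat k$ with the element $f\in\mathcal H$ defined by

$$\hat K(s)=(1+s)\hat f(s).$$

Thus $f(0)=K_0$, $f'+f=k$ on $(0,h)$, and $f$ jumps by $K_1$ at $h$. The optimal gain is $f_*$.

Let $V(q)\subset L^2(0,h)$ be the solution space of $q(d/dt)\eta=0$. The gains (4) form the subspace $\mathcal H(q)$ of those $f$ whose entries on $(0,h)$ lie in $V((s+1)q)$. We write $\nabla_qJ$ for the gradient on this subspace, and put
$$\delta_q=\operatorname{dist}(f_*,\mathcal H(q)).$$

For $f\in\mathcal H$ define the normalized characteristic matrix

$$T(s)=\frac{\Delta(s)}{1+s}+B\hat f(s)=I-\frac{I+\hat A(s)}{1+s}+B\hat f(s).$$

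Let $\mathcal S$ be the open set of $f$ for which $\det T\ne0$ on $\operatorname{Re}s\ge0$. For gains (2), membership in $\mathcal S$ is exponential stability. The cost extends to $\mathcal S$ as

$$J(f)=\big\|Q^{1/2}T^{-1}/(1+s)\big\|^2+\|\hat fT^{-1}\|^2 .\tag{7}$$

Finally, $\mathcal S_L=\{f\in\mathcal S:J(f)\le L\}$, and $T_*$ is the matrix $T$ at $f_*$.

## III. Main Result

Section III-A studies $J$ on the whole space. Section III-B restricts it to exponential kernels. Section III-C constructs the spurious minima.

### A. The Cost on the Space of Gains

For $f\in\mathcal S$ put

$$D=f-f_*,\qquad E=\hat DT^{-1},\qquad \Gamma=(I-EB)^*E\,(T^{-1})^* ,$$

where $\Gamma$ is considered on the imaginary axis.

**Lemma 1.** *For $f\in\mathcal S$ and $\xi\in\mathcal H$,*

$$J(f)=J_*+\|E\|^2,\qquad J'(f)\xi=2\langle\Gamma,\hat\xi\rangle.\tag{8}$$

*The quantities $\|f\|$, $\|T^{-1}-I\|$ and $\|T^{-1}\|_\infty$ are bounded on $\mathcal S_L$. The set $\mathcal S_L$ is weakly compact, and each derivative of $J$ is bounded on a neighborhood of $\mathcal S_L$ of fixed radius.*

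*Proof.* Put $F=\Delta+B\hat K$. Equation (6) gives

$$Q+\hat K^\sim\hat K=F^\sim X+X^\sim F+(\hat K-\hat K_*)^\sim(\hat K-\hat K_*).$$

Multiply by $(F^\sim)^{-1}$ and $F^{-1}$, take the trace, and integrate over the imaginary axis. The function $XF^{-1}-X_0/(1+s)$ is a product of two $H^2$ functions, so its integral vanishes. This proves the first formula in (8). The second holds because the derivative of $E$ in the direction $\xi$ is $(I-EB)\hat\xi T^{-1}$.

By (7) and $Q>0$, the function

$$T^{-1}-I=(I+\hat A)\frac{T^{-1}}{1+s}-B\hat fT^{-1}$$

is bounded in $H^2$ for $f\in\mathcal S_L$. Hence $T$ has operator norm at most $2$ on a line $\operatorname{Re}s=\sigma$ that does not depend on $f$. Then $\hat f=(\hat fT^{-1})T$ is bounded in $L^2$ on that line. The norms $\|e^{-\sigma t}f\|$ and $\|f\|$ are equivalent on $\mathcal H$, so $\|f\|\le C$.

Consequently $T(i\omega)$ is uniformly Lipschitz. If its smallest singular value at $\omega_0$ is $\mu$, then
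$$|T^{-1}(i\omega)|\ge(\mu+C|\omega-\omega_0|)^{-1}.$$
The $L^2$ bound on $T^{-1}-I$ therefore bounds $\mu$ from below. The maximum principle gives $\|T^{-1}\|_\infty\le C$.

Weak convergence in $\mathcal H$ implies locally uniform convergence of the transforms on $\operatorname{Re}s\ge0$. The bound on $T^{-1}$ passes to the limit, and so does $J\le L$ by Fatou's lemma. The last assertion follows from the Neumann series for $(T+B\hat\xi)^{-1}$. ∎

**Lemma 2.** *The only stationary point of $J$ in $\mathcal S$ is $f_*$.*

*Proof.* Fix $f\in\mathcal S$. Let $\mathcal M\subset L^2(0,\infty)$ be the closed space of functions with transform $\hat\xi T^{-1}$, $\xi\in\mathcal H$. The function $F=(1+s)T$ is the transform of a distribution supported in $[0,h]$. By the definition of $\mathcal H$, a function $y\in L^2(0,\infty)$ lies in $\mathcal M$ exactly when $y*\check F=0$ on $(h,\infty)$. Hence $\mathcal M$ is invariant under left shifts and under left multiplication by constant matrices.

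We have $\check E\in\mathcal M$. Also $\check E\in L^1$, because $E$ and $E'$ lie in $H^2$. Therefore

$$y(t)=\check E(t)-\int_0^\infty B^\top\check E(\tau)^\top\check E(t+\tau)\,d\tau$$

belongs to $\mathcal M$. It satisfies $\langle\hat y,\Phi\rangle=\langle E,(I-EB)\Phi\rangle$ for all $\Phi\in H^2$.

If $J'(f)=0$, then $y\perp\mathcal M$ by (8), so $y=0$. But $I-EB$ has the inverse $I+\hat DT_*^{-1}B$ in $H^\infty$. Thus $E\perp H^2$, and $E=0$. ∎

**Lemma 3.** *Let $f_\nu\in\mathcal S_L$, and suppose that $J'(f_\nu)\xi\to0$ for every $\xi\in\mathcal H$. Then $f_\nu\to f_*$ weakly, and $E_\nu,\Gamma_\nu\to0$ locally uniformly. If moreover*

$$\langle\Gamma_\nu,\widehat{tD_\nu}\rangle\to0,\tag{9}$$

*then $\|E_\nu\|_\infty\to0$.*

*Proof.* Along a weakly convergent subsequence, $\Gamma_\nu$ converges pointwise and is bounded in $L^2$, so it converges weakly. The limit gain is therefore stationary, and it equals $f_*$ by Lemma 2. This proves the first assertion.

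Drop the index $\nu$. Differentiating $E=\hat D(T_*+B\hat D)^{-1}$ in $s$ gives

$$E'=(I-EB)\hat D'T^{-1}-ET_*'T^{-1}.$$

In particular $\|E'\|\le C$. Taking the inner product with $E$, we obtain

$$\int_0^\infty t|\check E(t)|^2dt=\langle\Gamma,\widehat{tD}\rangle+\langle E,ET_*'T^{-1}\rangle.\tag{10}$$

The last term tends to zero, because $T_*'(i\omega)$ vanishes at infinity while $E$ is bounded in $L^2$ and tends to zero locally uniformly. By (9), $\|\sqrt t\,\check E\|\to0$.

For $0<\beta<1$, split the time axis at $\beta$ and $1/\beta$. The Cauchy–Schwarz inequality gives

$$\|E\|_\infty\le\|\check E\|_{L^1}\le\sqrt\beta\,\big(\|E\|+\|E'\|\big)+\sqrt{2\log(1/\beta)}\;\|\sqrt t\,\check E\|.$$

Let $\nu\to\infty$ and then $\beta\to0$. ∎

### B. Exponential Kernels of Limited Bandwidth

**Lemma 4.** *Suppose that $q$ has at least $M$ zeros, counted with multiplicity, in a disc $|\lambda|\le\rho$ with $\rho\le M/h$.*

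*(a) For each $\xi\in\mathcal H$, $\operatorname{dist}(\xi,\mathcal H(q))\to0$ as $M\to\infty$, uniformly in such $q$.*

*(b) $\delta_q^2\le CM^{-3}$.*

*(c) If the plant has the form (5), then $\delta_q^2\le C\big(eh(\rho+R)/(\pi M)\big)^{2M}$.*

*The constants $C$ and $R$ depend only on the plant and $Q$.*

*Proof.* Let $y\in L^2(0,h)$ be a unit vector annihilating $V(q)$, and put
$$\phi(s)=\int_0^hy(t)e^{\mu t}e^{s(t-h/2)}dt.$$
Then $|\phi(s)|\le\|e^{\mu t}\|e^{h|\operatorname{Re}s|/2}$, and $\phi$ has $M$ zeros in $|s|\le\rho+|\mu|$. Jensen's formula on the circle of radius $\pi M/h$ bounds $\phi(0)$. By duality,

$$\operatorname{dist}(e^{\mu t},V(q))\le\|e^{\mu t}\|_{L^2(0,h)}\Big(\frac{eh(\rho+|\mu|)}{\pi M}\Big)^M.\tag{11}$$

For imaginary $\mu$ with $|\mu|\le M/(10h)$, the right side is at most $\sqrt h\,(0.96)^M$. This proves (a).

For (b), rewrite (6) as

$$s(X^\sim-X)=Q+\hat A^\sim X+X^\sim\hat A-X^\sim SX.$$

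The right side is the transform of a finite measure, so $X_1$ has bounded variation. Hence $f_*|_{(0,h)}$ extends to a compactly supported function on $\mathbb R$ whose derivative has bounded variation. Its Fourier transform is $O((1+\omega^2)^{-1})$. Frequencies above $M/(10h)$ contribute $O(M^{-3/2})$ in norm, and (11) handles the others.

For (c), put $z=e^{-sh}$ and write $\Delta=\Delta_0+z\Delta_1$. The matrices $\Delta_0-sI$ and $\Delta_1$ are rational and bounded at infinity. Consider the equations

$$\Delta_0Z+SY+\Delta_1=0,\qquad QZ-\Delta_0^\sim Y-\Delta_1^\sim YZ=0 .$$

After division by $s$, they reduce at $s=\infty$ to $Z=Y=0$. The implicit function theorem gives a solution that is analytic near infinity and is $O(1/s)$. Define the meromorphic function

$$\Theta=(X-zY)(I-zZ)^{-1}.$$

It is bounded for large $s$ in the closed right half-plane. With $F_*=\Delta+SX$, the two equations give

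$$F_*=(\Delta_0+S\Theta)(I-zZ),\qquad Q-\Delta^\sim X=(Q-\Delta_1^\sim Y-\Delta^\sim\Theta)(I-zZ).$$

Equation (6) says that $Q-\Delta^\sim X=X^\sim F_*$. Cancelling $I-zZ$ yields

$$F_*^\sim\Theta=Q-\Delta_1^\sim Y-X^\sim\Delta_0 .$$

For large $s$ in the closed left half-plane, $F_*^\sim=-sI+O(1)$ and $X^\sim=O(1)$. So $\Theta$ is bounded there too, and it is analytic at infinity.

Now $X=\Theta+z(Y-\Theta Z)$, and the second term is the transform of a function that vanishes on $(0,h)$. Thus, for a sufficiently large $R$,

$$f_*(t)=\frac1{2\pi i}\oint_{|s|=R}e^{st}\,\frac{B^\top\Theta(s)}{1+s}\,ds,\qquad0<t<h.$$

Applying (11) under the integral proves (c). ∎

The direction $tD$ in (9) need not belong to $\mathcal H(q)$. The next lemma shows that its component outside this space has a uniformly small Fourier transform.

**Lemma 5.** *Let $P$ be the orthogonal projection of $L^2(0,h)$ onto $V(q)$, and let $P^\perp=I-P$. If $N=\deg q\to\infty$ and $\rho(q)/N\to0$, then*

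$$\sup_{\omega\in\mathbb R}\big\|P\,t\,P^\perp e^{i\omega t}\big\|\to0 .$$

*Proof.* Rescale the interval to $[-1,1]$, with variable $\theta$. Let $\rho\ge1$ bound the rescaled exponents, with $\rho/N\to0$, and put $r=\lceil\sqrt{N\rho}\,\rceil$. Then $r/N\to0$ and $r/\rho\to\infty$. Hence

$$\beta:=\sum_{j>r}\frac{(8e\rho)^j}{j!}\qquad\text{satisfies}\qquad e^{8\rho}\beta\to0 .$$

Write $\tilde y(s)=\int_{-1}^1y(\theta)e^{s\theta}d\theta$. Let $\mathcal Y_l$ be the closed span of the Legendre polynomials of degree at least $l$. Then $y\perp V(q)$ exactly when $\tilde y/q$ is entire, and $y\in\mathcal Y_l$ exactly when $\tilde y/s^l$ is entire.

For $l\ge1$, the operator $\mathcal Iy=\int_\theta^1y$ maps $\mathcal Y_l$ into $\mathcal Y_{l-1}$ and divides $\tilde y$ by $s$. The Legendre integration formula bounds its norm on $\mathcal Y_l$ by $2/l$. Consequently

$$\|\mathcal I^jy\|\le(2e/l)^j\|y\|,\qquad y\in\mathcal Y_l,\quad j\le l.\tag{12}$$

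Define the polynomial $b$ by $b(1/s)=q(s)/s^N$. Let $b_1$ be the Taylor polynomial of degree $r$ of $1/b$. The coefficients of $b$ and of $bb_1$ are dominated by those of $(1-\rho x)^{-2N}$. For $j\le2N$, the $j$th coefficient is therefore at most $(4N\rho)^j/j!$ in modulus.

*Step 1: $\mathcal Y_{N+r}$ is almost orthogonal to $V(q)$.* If $y\in\mathcal Y_{N+r}$, then $(bb_1)(\mathcal I)y$ is orthogonal to $V(q)$. Since $bb_1=1+O(x^{r+1})$, inequality (12) gives $\|Py\|\le\beta\|y\|$.

*Step 2: polynomials of degree below $N-r$ almost belong to $V(q)$.* Let $y\perp V(q)$. By the Paley–Wiener theorem, $\tilde y\,s^N/q=\tilde y_0$ for some $y_0\in\mathcal Y_N$. Then $y=b(\mathcal I)y_0$, and (12) gives
$$\operatorname{dist}(y,\mathcal Y_{N-r})\le\beta\|y_0\|.$$
For $|\omega|\le N/4$, Taylor's formula gives $|\tilde y_0(i\omega)|\le\sqrt2\,(e/4)^N\|y_0\|$. For $|\omega|\ge N/4$ and $\rho\le N/8$, we have $|\omega^N/q(i\omega)|\le e^{8\rho}$. By Parseval's identity, $\|y_0\|\le2e^{8\rho}\|y\|$ for large $N$. By duality, $P^\perp$ has norm at most $2e^{8\rho}\beta$ on the polynomials of degree below $N-r$.

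*Step 3: the remaining degrees.* Split the Legendre series of $e^{i\omega\theta}$ into the degrees below $N-r$, the degrees from $N-r$ to $N+r$, and the degrees above $N+r$. By Steps 1 and 2 and the inclusion $\theta\,\mathcal Y_{N+r+1}\subset\mathcal Y_{N+r}$, the images of the first and third parts under $P\theta P^\perp$ tend to zero uniformly in $\omega$.

It remains to show that the middle part tends to zero along every sequence of frequencies. For bounded frequencies this follows from compactness. Suppose that $|\omega|\to\infty$, and let $\mathcal L=-\frac d{d\theta}(1-\theta^2)\frac d{d\theta}$. For each fixed $j$,

$$(\mathcal L/\omega^2)^je^{i\omega\theta}=\big((1-\theta^2)^j+O(1/|\omega|)\big)e^{i\omega\theta}.$$

By the method of moments, the spectral measure of $\mathcal L/\omega^2$ at $e^{i\omega\theta}$ converges weakly to the image of Lebesgue measure under $1-\theta^2$. This limit has no atoms. The squared norm of the middle part is the mass of an interval whose endpoints have ratio tending to one, so it tends to zero. ∎

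**Theorem 1.** *For every $L>J_*$ there are positive constants $c,\kappa,C,N_0$, depending only on the plant, $Q$ and $L$, with the following property. If $N\ge N_0$ and $\rho(q)\le cN/h$, then $J|_{\mathcal H(q)}$ has exactly one stationary point $f_q$ in $\mathcal S_L$. This point minimizes $J$ over all stabilizing gains in $\mathcal H(q)$, and*

$$\|\nabla_qJ(f)\|^2\ge\kappa\,\big(J(f)-J(f_q)\big),\qquad f\in\mathcal S_L\cap\mathcal H(q).\tag{13}$$

*Moreover,*

$$J(f_q)-J_*\le CN^{-3}.\tag{14}$$

*If the plant has the form (5), then with $R$ from Lemma 4,*

$$J(f_q)-J_*\le C\Big(\frac{h(\rho(q)+R)}N\Big)^{2N}.\tag{15}$$

*Proof.* We first consider sequences of polynomials $q$ and gains $f\in\mathcal S_L\cap\mathcal H(q)$ such that

$$N\to\infty,\qquad\rho(q)/N\to0,\qquad\|\nabla_qJ(f)\|\to0.\tag{16}$$

We claim that $f\to f_*$ in norm.

By Lemma 4(a), $J'(f)\xi\to0$ for each fixed $\xi$. So $D\to0$ weakly by Lemma 3. We now verify (9).

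The part of $D$ on $(h,\infty)$ lies in a fixed finite-dimensional space, so it tends to zero in norm, also after multiplication by $t$. Let $g=D|_{(0,h)}$. Let $P$ project entrywise onto $V((s+1)q)$, and extend functions on $(0,h)$ by zero. Since $P(tg)\in\mathcal H(q)$, condition (16) gives $J'(f)P(tg)\to0$. It remains to treat $y=P^\perp(tg)$.

Write $\Gamma=\hat D+\Gamma_1$. Each of the three matrices multiplying $\hat D$ in
$$\Gamma=(I-EB)^*\hat D\,T^{-1}(T^{-1})^*$$
differs from the identity by a function bounded in $L^2\cap L^\infty$. Hence $\Gamma_1$ is bounded in $L^1$, and

$$|\langle\Gamma,\hat y\rangle|\le|\langle P^\perp g,tg\rangle|+C\|\hat y\|_\infty .$$

We have $\|P^\perp g\|=\delta_q\to0$. Also $y=P^\perp tPg+P^\perp tP^\perp g$, so Lemma 5 gives $\|\hat y\|_\infty\to0$. This proves (9), and Lemma 3 yields $\|E\|_\infty\to0$.

Once $\|EB\|_\infty\le1/2$, testing in the direction $D$ gives

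$$\|E\|^2\le2\langle E,(I-EB)E\rangle=J'(f)D\le\|\nabla_qJ\|\,\|D\|+2\|\Gamma\|\,\delta_q .$$

Both $\|D\|$ and $\|\Gamma\|$ are at most $C\|E\|$. Therefore

$$\|D\|+\|E\|\le C\big(\|\nabla_qJ\|+\delta_q\big).\tag{17}$$

This proves the claim.

By (8), $J''(f_*)[\xi,\xi]=2\|\hat\xi T_*^{-1}\|^2$, which is coercive. So $J$ is uniformly convex on a ball $\mathcal B\subset\mathcal S_L$ centered at $f_*$. By the claim and a contradiction argument, there are $c\in(0,1]$, $N_0$ and $\beta>0$ such that
$$\|\nabla_qJ\|\ge\beta\quad\text{on }(\mathcal S_L\cap\mathcal H(q))\setminus\mathcal B$$
whenever $N\ge N_0$ and $\rho(q)\le cN/h$.

Enlarge $N_0$ so that the projection of $f_*$ onto $\mathcal H(q)$ lies in $\mathcal B$. The set $\mathcal S_L\cap\mathcal H(q)$ is then nonempty and compact, so $J$ attains its minimum there at a stationary point $f_q$. Every stationary point in this set lies in $\mathcal B$, where uniform convexity allows only one.

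Inside $\mathcal B$, inequality (13) follows from uniform convexity. Outside $\mathcal B$, it holds with $\kappa=\beta^2/L$. Comparing $f_q$ with the projection of $f_*$ gives $J(f_q)-J_*\le C\delta_q^2$. Lemma 4 now gives (14) and (15). ∎

If the exponents are stationary too, then the damping direction is available exactly, and only some of the exponents need to be restricted.

**Theorem 2.** *For every $L>J_*$ there are $M_0$ and $C$, depending only on the plant, $Q$ and $L$, with the following property. Let a feedback (2), (4) of any order have cost $J\le L$ and be stationary with respect to its coefficients and $q$. Suppose that at least $M\ge M_0$ of its exponents lie in a disc $|\lambda|\le\rho$ with $\rho\le M/h$. Then $J-J_*\le CM^{-3}$. For plants (5), also*

$$J-J_*\le C\Big(\frac{h(\rho+R)}M\Big)^{2M}.$$

*Proof.* Consider a sequence of such feedbacks with $M\to\infty$. By Lemmas 4(a) and 3, $\Gamma\to0$ locally uniformly. Since $\Gamma$ is bounded in $L^2$, it also tends to zero weakly.

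The gains $\hat K(s-\sigma)$, $\sigma\in\mathbb R$, form a smooth curve of feedbacks of the same order, with polynomial $q(s-\sigma)$. The derivative of $\hat f$ along this curve at $\sigma=0$ is $-\hat f'-\hat f/(1+s)$. Stationarity therefore gives

$$\langle\Gamma,\widehat{tf}\rangle=\langle\Gamma,\hat f/(1+s)\rangle\to0 .$$

Also $\langle\Gamma,\widehat{tf_*}\rangle\to0$, so (9) holds and $\|E\|_\infty\to0$.

Hence there is $M_0$ beyond which $\|EB\|_\infty\le1/2$. Inequality (17) then gives $J-J_*\le C\delta_q^2$, and Lemma 4 completes the proof. ∎

### C. Spurious Minima at Larger Bandwidth

In this subsection $h=10$, $Q=1$, and the plant is

$$\dot x(t)=-\sum_{i\in\{1,3,5,7,9,10\}}a_i\,x(t-i)+u(t).\tag{18}$$

We choose it so that, at a certain gain with no distributed term, the gradient of $J$ vanishes to first order at both ends of $(0,10)$ but has corners inside. The corners create local minima in the exponents.

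**Lemma 6.** *For all small $\epsilon>0$ there are coefficients $a_i=O(\epsilon)$ and a stabilizing gain $f^0$ with $k=0$, $K_0=1+O(\epsilon)$ and $K_1=O(\epsilon)$ that have the following properties.*

*The derivative of the cost is $J'(f^0)\xi=2\int_0^{10}\gamma\,\xi\,dt$ for a function $\gamma\ne0$, and it vanishes on all gains with $k=0$. With $\theta=t-5$,*

$$\int_0^{10}\gamma(t)e^{\lambda\theta}dt=\lambda^{-2}\Big(-\epsilon\,\mathsf P_\epsilon(\lambda)+\int_0^{10}\varrho(t)e^{\lambda\theta}dt\Big).\tag{19}$$

*Here $\varrho\in L^2$, and $\mathsf P_\epsilon$ is a linear combination of $1,e^{\pm2\lambda},e^{\pm4\lambda}$ that tends to $(\cosh2-\cosh2\lambda)^2$ as $\epsilon\to0$.*

*Proof.* Regard $\mathbf p=(a,K_0-1,K_1)\in\mathbb R^8$ as a small parameter. Put
$$\hat a=\sum_i a_ie^{-is},\qquad \hat K=K_0+K_1e^{-10s},\qquad b=\hat a+\hat K-1,$$
so that $T=1+b/(1+s)$. Differentiating (7) gives $J'\xi=2\int_0^\infty\gamma\xi\,dt$, where on the imaginary axis

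$$\hat\gamma=\frac{\hat K}{(1+s)|T|^2}-\frac{1+|\hat K|^2}{(1-s^2)\,|T|^2\,\overline T}.$$

Expanding in $b/(1+s)$ gives

$$\hat\gamma=\frac{\hat K}{1+s}-\frac{\hat Kb}{(1+s)^2}-\frac{\hat K\bar b+1+|\hat K|^2}{1-s^2}+O(|s|^{-3}).$$

The remainder is analytic in $\mathbf p$ in the norm $\sup_\omega(1+|\omega|)^3|\cdot|$. The only delays in the explicit terms that lie in $(0,10)$ are odd integers. Thus $\gamma$ is continuous on $(0,10)$, and there

$$\gamma''=\sum_{i\ \mathrm{odd}}\mu_i\delta_i+\varrho,\qquad\varrho\in L^2.$$

The numbers $\mu_i$ and the six numbers

$$\gamma(0^+),\quad\gamma'(0^+),\quad\gamma(10^-),\quad\gamma'(10^-),\quad\int_0^{10}\gamma e^{-t}dt,\quad\int_{10}^\infty\gamma e^{-t}dt\tag{20}$$

are analytic in $\mathbf p$.

At $\mathbf p=0$ we have $\hat\gamma=-1/(1-s)$, so $\gamma=0$ for $t>0$. Up to transforms of functions supported in $t\le0$, the linear part of $\hat\gamma$ in $\mathbf p$ is
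$$\frac{\hat K-1}{1+s}+\frac{\hat a+\hat a^\sim}{1-s^2}.$$
For $t>0$, the linear part of $\gamma$ is therefore

$$\gamma^{(1)}(t)=(K_0-1)e^{-t}+K_1e^{10-t}\mathbf 1_{t>10}+\tfrac12\sum_ia_i\big(e^{-|t-i|}+e^{-t-i}\big).$$

On $(0,10)$ this ranges over all continuous functions that solve $y''=y$ away from the odd integers. Its values at $0,1,9,10$ control the first four numbers in (20). Its value at $5$ then controls the fifth, and $K_1$ controls the sixth. Hence the map (20) has a surjective derivative at $\mathbf p=0$.

Consider the direction with $\hat K=1$ and $\hat a=e^{-5s}(\cosh2-\cosh2s)^2$. This $\hat a$ has double zeros at $s=\pm1$. Hence $\gamma^{(1)}$ is supported in $[1,9]$ and is orthogonal to $e^{-t}$, so the direction lies in the kernel of the derivative. The implicit function theorem gives a curve $\mathbf p(\epsilon)$, tangent to this direction, on which all six numbers vanish.

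The last two conditions say that $J'(f^0)$ vanishes on gains with $k=0$ and that only $(0,10)$ contributes to it. The first four allow two integrations by parts without boundary terms. Since $\mu_i=-a_i+O(\epsilon^2)$, this gives (19) and $\gamma\ne0$. ∎

The next two estimates keep the construction uniform in the order. Let $\ell$ be an odd positive integer, and define the midpoint sum
$$\Sigma_\ell\chi=\frac2\ell\sum_{|2l/\ell|<5}\chi(2l/\ell),\qquad l\in\mathbb Z .$$
In Lemma 7, norms and integrals are taken over $[-5,5]$.

**Lemma 7.** *(a) If real frequencies $\nu_j$ are separated by at least $\ell$, then*

$$\bigg|\Big\|\sum_j\chi_je^{i\nu_j\theta}\Big\|^2-\sum_j\|\chi_j\|^2\bigg|\le\frac C\ell\sum_j\|\chi_j\|_{C^1}^2 .$$

*(b) Let $w_j\in[0,1]$ be decreasing on a finite interval of integers and zero elsewhere, and put $W(\theta)=\sum_j w_je^{-i\pi\ell j\theta}$. Then*

$$\sum_{j\in\mathbb Z}\Big|\int\chi\,We^{i\pi\ell j\theta}d\theta-w_j\Sigma_\ell\chi\Big|^2\le\frac C{\ell^2}\|\chi'\|_\infty^2 .$$

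*Proof.* For (a), integrate each cross term by parts and apply the inequality of [20],

$$\Big|\sum_{j\ne l}\frac{z_j\bar z'_l}{\nu_j-\nu_l}\Big|\le\frac\pi\ell\,\|z\|_{\ell^2}\|z'\|_{\ell^2}.$$

For (b), the interval $[-5,5]$ is a union of $5\ell$ periods of $W$, centered at the nodes of $\Sigma_\ell$. Put $\chi_\ell(\theta)=\Sigma_\ell[\chi(\cdot+\theta)]$ for $|\theta|\le1/\ell$. The numbers being squared are the Fourier coefficients of $(\chi_\ell-\chi_\ell(0))W$ on this period. We have
$$|\chi_\ell(\theta)-\chi_\ell(0)|\le10\|\chi'\|_\infty|\theta|,$$
and Abel summation gives $|W(\theta)|\le1/(\ell|\theta|)$. Parseval's identity finishes the proof. ∎

**Theorem 3.** *There are a plant (18) and constants $\delta,C_0>0$ with the following property. For every even $N\ge2$, the cost has infinitely many local minimizers with respect to the coefficients and $q$ jointly that satisfy*

$$J_*+\delta\le J\le J_*+3\delta .$$

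*At least one of them has $\rho(q)\le C_0N$.*

*Proof.* We use the plant and gain of Lemma 6. The parameter $\epsilon$ will be fixed small, and then the odd integer $\ell$ will be taken large. Constants $C$ are independent of $\epsilon$, $\ell$ and $N$. The symbol $o(1)$ refers to $\ell\to\infty$ with $\epsilon$ fixed, uniformly in $N$.

*Step 1: one mode.* For $\mathbf z=(c,\zeta)\in\mathbb C^2$ put $U_{\mathbf z}(\theta)=ce^{\zeta\theta}$ and $p_\epsilon(\zeta)=\mathsf P_\epsilon(i\pi/2+\zeta)$. Define

$$\Psi(\mathbf z)=\Sigma_\ell|U_{\mathbf z}|^2+2\operatorname{Re}\big(c\,p_\epsilon(\zeta)\big).$$

As $\epsilon\to0$ and $\ell\to\infty$, this converges locally in every $C^r$ norm to

$$|c|^2\int_{-5}^5e^{2\theta\operatorname{Re}\zeta}d\theta+2\operatorname{Re}\big(c\,(\cosh2+\cosh2\zeta)^2\big).$$

Write $\zeta=\sigma+i\eta$. The minimum of the limit over $c$ is $-\Phi(\zeta)$, where

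$$\log\frac{\Phi(\zeta)}{\Phi(0)}=\frac8{1+\cosh2}(\sigma^2-\eta^2)-\frac{50}3\sigma^2+O(|\zeta|^3).$$

This quadratic form is negative definite, so the limit has a nondegenerate local minimum with $\zeta=0$ and $c\ne0$. Consequently there are absolute constants $c_1>0$ and $0<r_0<1/2$ such that, for small $\epsilon$ and large $\ell$, a nearby point $\mathbf z_*$ satisfies

$$\Psi(\mathbf z_*+y)-\Psi(\mathbf z_*)\ge c_1|y|^2,\qquad|y|\le r_0.\tag{21}$$

We also arrange that $c\ne0$ and $|\zeta|\le1$ on this ball.

*Step 2: $N=2m$ exponents.* Let $j$ range over $m+1,\dots,2m$, and put

$$\omega_j=\pi(\ell j+\tfrac12),\qquad\Omega=\pi(\ell m+\tfrac12),\qquad w_j=\frac{\Omega^2}{\omega_j^2}\in[\tfrac14,1],\qquad\alpha=\frac\epsilon{\Omega^2}.$$

Let $y=(y_0,(y_j))$, where $y_0\in\mathcal H$ is a gain with $k=0$ and $y_j\in\mathbb C^2$. Use the norm $|y|^2=\|y_0\|^2+\sum|y_j|^2$, and restrict to $|y|\le r_0$. Define

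$$f(y)=f^0+\alpha\varphi(y),\qquad\varphi(y)=y_0+\mathbf 1_{(0,10)}\sum_j2w_j\operatorname{Re}\big(U_{\mathbf z_*+y_j}(\theta)\,e^{i\omega_j\theta}\big).$$

Write $\mathbf z_*+y_j=(c_j,\zeta_j)$. The exponents of $f(y)$ are $\lambda_j=i\omega_j+\zeta_j$ and their conjugates. They are distinct and carry nonzero amplitudes. Thus $y$ is a local coordinate system for all $2N+2$ tuning parameters.

Put $\psi=\varphi(0)$, $v=\varphi(y)-\psi$ and $v_j=U_{\mathbf z_*+y_j}-U_{\mathbf z_*}$. Then $\|v_j\|_{C^1}\le C|y_j|$. Lemma 7(a) gives $\|\psi\|\le C\sqrt m$ and $\|v\|\le C|y|$. Define $\mathcal R$ by

$$J(f^0+\xi)=J(f^0)+2\langle\gamma,\xi\rangle+\|\xi\|^2+\mathcal R(\xi).$$

Then

$$\frac{J(f(y))-J(f(0))}{\alpha^2}=\|v\|^2+2\langle\psi,v\rangle+\frac2\alpha\langle\gamma,v\rangle+\frac{\mathcal R(\alpha\psi+\alpha v)-\mathcal R(\alpha\psi)}{\alpha^2}.\tag{22}$$

*Step 3: the four terms in (22).* Apply Lemma 7(a) with the frequencies $0$ and $\pm\omega_j$, and replace integrals by midpoint sums. This gives

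$$\|v\|^2=\|y_0\|^2+2\sum_jw_j^2\,\Sigma_\ell|v_j|^2+O(|y|^2/\ell).$$

For the second term, note that $\psi=2\operatorname{Re}\big(\overline{U_{\mathbf z_*}}\,e^{-i\pi\theta/2}W\big)$ on $(0,10)$. Expand $v_j=\sum_lv_{jl}\theta^l$, where $|v_{jl}|\le C^{l+1}|y_j|/l!$. Apply Lemma 7(b) to each power of $\theta$, and use Cauchy–Schwarz in $j$. The term $y_0$ and the conjugate modes correspond to the indices $0$ and $-j$, at which the weights vanish. Hence

$$2\langle\psi,v\rangle=4\sum_jw_j^2\operatorname{Re}\Sigma_\ell\big(\overline{U_{\mathbf z_*}}\,v_j\big)+O(|y|/\ell).$$

For the third term, use (19), the identity $\mathsf P_\epsilon(\lambda_j)=p_\epsilon(\zeta_j)$, and $\langle\gamma,y_0\rangle=0$. We obtain

$$\frac2\alpha\langle\gamma,v\rangle=4\sum_jw_j^2\operatorname{Re}\big(c_jp_\epsilon(\zeta_j)-c_*p_\epsilon(\zeta_*)\big)+o(1)|y|.$$

There are two errors here. First, $-\omega_j^2/\lambda_j^2=1+O(1/\Omega)$ in $C^1$ as a function of $\zeta_j$. This contributes $O(\sqrt m\,|y|/\Omega)=O(|y|/\ell)$. Second, $\varrho/\epsilon$ is paired with a sum $\sum\chi_je^{i\omega_j\theta}$ with $\|\chi_j\|_{C^1}\le C|y_j|$. This sum has $L^2$ norm $O(|y|)$, and its pairing with a fixed $C^1$ function is $O(|y|/\ell)$ by integration by parts. Approximating $\varrho$ in $L^2$ gives the bound $o(1)|y|$.

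For the fourth term, at $\epsilon=0$ the gain $f^0$ is optimal and $T=1$. So $J''(f^0)=2I$ there by (8). By smoothness in the plant and the gain, $\|\mathcal R''(\xi)\|\le C(\epsilon+\|\xi\|)$ and $\|\mathcal R'''(\xi)\|\le C$ for small $\xi$. Since $\alpha\|\psi\|\le C\epsilon$, the fourth term has modulus at most

$$|\mathcal R''(0)[\psi,v]|+C\alpha\|\psi\|^2\|v\|+C\epsilon\|v\|^2 .$$

We have $\alpha\|\psi\|^2\le C/\ell^2$. Next, differentiate (7) twice. Every term of $\mathcal R''(0)$ contains one of the factors $|T|^{-2}-1$, $\hat f^0$ or $(1+\omega^2)^{-1}$, and each of these is $O(|1+s|^{-1})$. Therefore

$$|\mathcal R''(0)[\psi,v]|\le C\|e^{-t}*\psi\|\,\|v\|\le C|y|\sum_j\frac1{\omega_j}\le\frac{C|y|}\ell .$$

*Step 4: conclusion.* Adding the four estimates and using (21) gives

$$\begin{aligned}
\frac{J(f(y))-J(f(0))}{\alpha^2}&\ge\|y_0\|^2+2\sum_jw_j^2\big(\Psi(\mathbf z_*+y_j)-\Psi(\mathbf z_*)\big)-C\epsilon|y|^2-o(1)|y|\\
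&\ge\big(\min(1,c_1/8)-C\epsilon\big)|y|^2-o(1)|y|.
\end{aligned}$$

Fix $\epsilon$ so that the coefficient of $|y|^2$ is positive. There is an odd $\ell_0$, independent of $N$, such that the right side is positive on $|y|=r_0$ for all odd $\ell\ge\ell_0$. The minimum of $J(f(y))$ over $|y|\le r_0$ is then attained in the interior, and it is a local minimizer in all the tuning parameters.

This minimizer has $\rho(q)\le\pi\ell N+3$, and its distance from $f^0$ is at most $C\ell^{-2}N^{-3/2}$. Since $\gamma\ne0$, the number $\delta=\frac12(J(f^0)-J_*)$ is positive. After enlarging $\ell_0$, the cost of the minimizer lies in $[J_*+\delta,J_*+3\delta]$. Different values of $\ell$ give different minimizers, and $\ell=\ell_0$ gives the bandwidth bound. ∎

## IV. Tuning the Kernel

**Corollary 1.** *Under the hypotheses of Theorem 1, there is a step size $\beta>0$, independent of $N$ and $q$, for which the iteration*

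$$f_{i+1}=f_i-\beta\,\nabla_qJ(f_i),\qquad f_0\in\mathcal S_L\cap\mathcal H(q),$$

*stays stabilizing and satisfies $J(f_i)-J(f_q)\le(1-\beta\kappa/2)^iL$.*

*For a plant (5) and bounded exponents, a cost within $\varepsilon$ of $J_*$ is therefore reached in $O(\log(1/\varepsilon))$ steps at an order*

$$N\le\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0 .$$

*Proof.* By Lemma 1, $J'$ and $J''$ are bounded on a neighborhood of $\mathcal S_L$ of fixed radius. For small $\beta$, each step stays in this neighborhood and lowers $J$ by at least $\frac\beta2\|\nabla_qJ\|^2$. Now apply (13) and (15). ∎

A starting point can be obtained from any stabilizing gain. Choose $L$ above its cost and project the gain onto $\mathcal H(q)$. By Lemma 4(a), the projection lies in $\mathcal S_L$ for large $N$.

**Remark 1.** Suppose that the plant has one input, and that the kernel is written in the state-space form $k(\tau)=C_ke^{-A_k\tau}B_k$ used in [1]. If $(C_k,A_k)$ is observable, then varying $B_k$ produces exactly the kernels (4) with $q(s)=\det(sI+A_k)$. The curve in the proof of Theorem 2 replaces $A_k$ by $A_k-\sigma I$. Hence the bounds of Theorems 1 and 2 apply, under their respective hypotheses, to stationary points in $(K_0,K_1,C_k,A_k,B_k)$. With several inputs, the results concern the family (4), which has realizations of dimension $nN$.

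**Remark 2.** Take $L=J_*+3\delta$ in Theorem 3. Then the restriction $\rho(q)\le cN/h$ in Theorem 1 cannot be relaxed to $\rho(q)\le C_0N$, even for local minimizers in all the parameters. For general retarded plants, the largest safe bandwidth is therefore linear in the order.

**Remark 3.** The constants $c$, $N_0$, $M_0$ and $\kappa$ come from compactness arguments and are not explicit. The example in Theorem 3 uses delays inside $(0,h)$. We have not determined whether local minimizers for plants of the form (5) need any bandwidth restriction.

## V. Conclusion

Below a prescribed cost level, tuning an exponential kernel of large order by gradient descent approaches the infinite-dimensional optimal cost, provided that the bandwidth is at most a small multiple of the order. For the plants of [1] with bounded exponents, the remaining error decays faster than geometrically in the order. Without a bandwidth limit, raising the order need not remove spurious local minima. Future directions include explicit constants, the question in Remark 3, and output feedback.
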